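# Last erosion in morphologic: uniqueness, representation, axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In morphologic, an observation is explained by eroding it until only its most central part is left. The result depends on a structuring element, and we ask whether this element can be read back from the explanations. For finite propositional languages and reflexive symmetric structuring elements, we show that the last erosion operator determines the structuring element, apart from exceptional pairs which we list completely. The same analysis characterizes the associated explanatory relations by finitely many first-order postulates, for any background theory. When erosions are taken with the balls of an arbitrary metric, an infinite scheme of postulates is complete, but no finite set of first-order postulates is, whatever their quantifiers. This impossibility also holds for belief revision based on a metric, where earlier results concerned universally quantified conditions.

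## 1. Introduction

Many models of knowledge dynamics rest on a notion of proximity between worlds. This proximity cannot be observed directly: we only see how an agent revises beliefs or explains facts. Two questions follow. Does the behavior determine the proximity? Which behaviors come from a proximity at all?

We consider these questions in the morphologic of Bloch, Lang, Pino Pérez and Uzcátegui [4], where proximity is given by a structuring element. Dilation yields revision and merging, and erosion yields two kinds of explanation [4, 5]. The first, based on the last consistent erosion, is governed by a pre-order and falls under the theory of [11]. The second, based on the last non-empty erosion, violates basic postulates of that theory. Some of its properties are tabulated in [4], and morphologic has since been carried to more general settings [1, 2]. To our knowledge, neither question has been studied for this second kind of explanation.

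The difficulty is that a last erosion does not show how many steps led to it, and some worlds never appear in a non-trivial explanation. For finite propositional languages, we obtain the following.

- *Uniqueness.* The last erosion operator determines a reflexive symmetric structuring element, except for one trivial pair and one explicit family of pairs (Theorem 1).
- *Representation.* The corresponding explanatory relations are characterized by finitely many first-order postulates (Theorems 2 and 3).
- *Axiomatizability.* If erosions use the balls of an arbitrary metric, an infinite scheme is complete (Theorem 4), and no finite set of first-order postulates can replace it (Theorem 5).

The last result also bears on revision. Lehmann, Magidor and Schlechta [8] characterized distance-based revision by loop conditions of unbounded length. Schlechta [12] and Ben-Naim [3] showed that distance operators have no characterization by finite, universally quantified conditions. For symmetric distances and finite languages, Theorem 5 removes the restriction on quantifiers. The idea of reading postulates in monadic second-order logic comes from Turán and Yaggie [13], who applied it to universal postulates.

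Section 2 fixes the definitions. Section 3 reconstructs the structuring element, and Section 4 deals with postulates. Section 5 gives some perspectives. The longer proofs are in Appendix A.

## 2. From structuring elements to explanations

### 2.1. Erosion and depth

Let $\Omega=\{0,1\}^N$, with $N\ge1$, be the set of worlds. A formula is identified with its set of models.

A *structuring element* $B$ is a reflexive symmetric relation on $\Omega$, viewed as a graph. We write $B_x$ for the neighborhood of $x$, which contains $x$, and $B_x^k$ for the ball of radius $k$. The path distance $d_B$ is infinite between different components. Erosion and dilation are
$$\varepsilon(A)=\{x\mid B_x\subseteq A\},\qquad \delta(A)=\bigcup_{x\in A}B_x.$$

The *depth* of $x$ in $A$ is $h_A(x)=d_B(x,\Omega\setminus A)$, and $h(A)=\max_xh_A(x)$. Thus $\varepsilon^k(A)=\{x\mid h_A(x)>k\}$. The last erosion of [4] iterates $\varepsilon$ until the next result would be empty or unchanged. It is therefore
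$$C_B(A)=\{x\in A\mid h_A(x)=h(A)\}.\tag{1}$$

One may instead erode by the balls of increasing radius of a metric $d$. The last non-empty result, denoted by $C_d(A)$, is given by (1) with $d$ in place of $d_B$. If $d$ has the betweenness property of [4], it is the path distance of its unit balls, and the two constructions agree.

A metric also defines a revision: $A\circ_dA'$ is the set of worlds of $A'$ closest to $A$, with $\emptyset\circ_dA'=A'$.

### 2.2. Explanatory relations

Let $\Sigma\subseteq\Omega$ be a consistent background theory. We read $\alpha\rhd\gamma$ as "$\gamma$ is a preferred explanation of $\alpha$". This presupposes that $\Sigma\wedge\gamma$ is consistent and entails $\alpha$. We use three postulates from [4, 11].

- **LLE:** if $\alpha\equiv_\Sigma\alpha'$ and $\alpha\rhd\gamma$, then $\alpha'\rhd\gamma$.
- **RS:** if $\alpha\rhd\gamma$, $\gamma'\vdash_\Sigma\gamma$ and $\gamma'\nvdash_\Sigma\bot$, then $\alpha\rhd\gamma'$.
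- **ROR:** if $\alpha\rhd\gamma$ and $\alpha\rhd\gamma'$, then $\alpha\rhd\gamma\vee\gamma'$.

Since $\Omega$ is finite, they hold exactly when
$$\alpha\rhd\gamma\iff\emptyset\ne\Sigma\cap\gamma\subseteq C(\Sigma\cap\alpha)\tag{2}$$
for a map $C$ on the subsets of $\Sigma$ with $C(A)\subseteq A$. Indeed, $C(A)$ is the union of the sets $\Sigma\cap\gamma$ with $A\rhd\gamma$.

For $C=C_B$, (2) is the relation $\rhd_2^{\ell ne}$ of [4]. Replacing the inclusion by an equality gives $\rhd_1^{\ell ne}$. In both cases, the relation and the map $C$ can be defined from each other, so we state our results for $C$. Knowing the relation for $\Sigma=\top$ amounts to knowing $C$ on all sets.

### 2.3. First-order postulates

**Definition 1.** A *postulate* is a first-order sentence whose variables range over formulas. It is built from the Boolean connectives, entailment, the constant $\Sigma$, and the symbol under study ($\rhd$, $C$ or $\circ$). A set of postulates *characterizes* a class if, for every $N$, it is satisfied exactly by the members of the class.

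Quantifiers and nesting are unrestricted, and worlds are available as complete formulas. A postulate cannot name particular propositional symbols. The AGM postulates and the postulates for abduction in [4] have this form.

## 3. From explanations to structuring elements

Throughout this section, $\Sigma=\top$.

### 3.1. The revealed structuring element

The following notions refer to $C$ alone.

**Definition 2.** Let $C$ be a map on the subsets of $\Omega$.

- The *base* of a world $y$ is the least set $A$ with $y\in C(A)\ne A$, if there is a least one.
- A set $A$ is *deep* if there are $A_1\subseteq A_2\subseteq A$ with $C(A_1)\ne A_1$ and $C(A_1)\not\subseteq C(A_2)$.
- A world $x$ is *separated from* $x'$ if some set $A$ with $x'\notin A$ satisfies one of the following:
  - **(S1)** $x\in C(A)\ne A$;
  - **(S2)** $A$ is deep, and $x$ belongs to the base of some world of $C(A)$.

The *revealed structuring element* $B^*$ relates two worlds when they are equal or neither is separated from the other.

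### 3.2. Three kinds of worlds

Now let $C=C_B$. Call $x$ *dominant* if $B_x$ is its whole component. Otherwise $x$ has depth $2$ in $B_x$, so $h(B_x)$ is $2$ or $3$. Call $x$ *exposed* in the first case and *hidden* in the second.

For hidden $x$, put $Y_x=C(B_x)$. A world $y$ lies in $Y_x$ exactly when $B_y^2\subseteq B_x$. It is then adjacent to $x$, so
$$Y_x=\{y\mid B_y^2=B_x\}.$$
In the terminology of [7], $x$ is a maximum neighbor of $y$.

**Proposition 1.** *The following hold for $C=C_B$.*

1. *If $x$ is hidden, $y\in Y_x$ and $B_x\subseteq A$, then $h_A(y)=h_A(x)+1$.*
2. *If $2\le h(A)<\infty$, then $C(A)\ne A$ and all worlds of $C(A)$ are exposed. In particular, the worlds of each $Y_x$ are exposed.*
3. *For every non-dominant $s$, there is an exposed $z$ with $B_z\subseteq B_s\subseteq B_z^2$.*
4. *A world $y$ has a base if and only if it is exposed, and its base is then $B_y$.*
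5. *If $A$ is deep, then $h(A)\ge3$. If $z$ is exposed, $B_z\subseteq A'\subseteq A$ and $z\notin C(A')$, then $A$ is deep.*
6. *$B\subseteq B^*$.*

*Proof:* Note first that $x\in C(A)\ne A$ implies $h_A(x)\ge2$, hence $B_x\subseteq A$.

(1) We have $B_y^{k+1}=B_x^k$ for all $k\ge1$.

(2) A shortest path from $C(A)$ to $\Omega\setminus A$ contains a world of depth $1$, so $C(A)\ne A$. A dominant world of $C(A)$ would have infinite depth, and a hidden one would have a deeper neighbor by (1).

(3) Take $z=s$ if $s$ is exposed, and $z\in Y_s$ otherwise.

(4) If $y$ is exposed, then $y\in C(B_y)\ne B_y$, and the initial remark shows that $B_y$ is least. Suppose that $y$ is not exposed and $y\in C(A)\ne A$. By (2), $h(A)=\infty$. So $A$ contains the component $K$ of $y$, and also a world $u\notin K$ of finite depth. Let $u'\ne u$ be a neighbor of $u$. Both $K\cup\{u\}$ and $K\cup\{u'\}$ satisfy the condition, and no subset of $K$ does. Hence no set is least.

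(5) A world of $C(A_1)\setminus C(A_2)$ has depth at least $2$ in $A_2$ without being deepest. So $h(A)\ge h(A_2)\ge3$. For the second statement, take $A_1=B_z$ and $A_2=A'$.

(6) Both (S1) and (S2) give $B_x\subseteq A$, the latter by (4) and (5). ∎

### 3.3. Uniqueness

The identity relation and the full relation both give $C(A)=A$ for all $A$. There are also less obvious coincidences.

**Definition 3.** A structuring element is a *spider* if one of its components is a disjoint union of non-empty sets $M,X_1,Y_1,\dots,X_k,Y_k$, with $k\ge2$, and the following hold:

- $B_x=X_i\cup Y_i\cup M$ for $x\in X_i$;
- $B_y\subseteq X_i\cup Y_i$ for $y\in Y_i$, with equality if $k\ge3$;
- every other component is a clique.

The sets $L_i=X_i\cup Y_i$ are its *legs*. The *webbed spider* is obtained by adding all edges between the sets $X_i$.

**Example 1.** Take a path $y_1,x_1,m,x_2,y_2$, and leave the other worlds isolated. This is a spider, and webbing adds the edge $x_1x_2$. Revising $\{x_1\}$ by $\{m,x_2\}$ gives $\{m\}$ before this addition and $\{m,x_2\}$ after it. The next proposition shows that no explanation changes.

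**Proposition 2.** *A spider and its webbed version have the same last erosion operator.*

*Proof:* Let $S=\Omega\setminus A$. If $S$ misses some components, both operators return their union. Assume that $S$ meets every component. Worlds of the clique components then have depth at most $1$. Each world of $M$ has the same depth in both graphs, at most $2$.

Say that $L_i$ is *hit* if $S$ meets $L_i\cup M$. In a hit leg, worlds of $X_i$ have depth at most $1$, and worlds of $Y_i$ at most $2$. These depths are the same in both graphs, because the other legs are no closer than that. So the depth functions coincide if every leg is hit.

Otherwise $S\cap M=\emptyset$. Let $Y$ be the union of the $Y_j$ over the legs that are not hit. Its worlds have a common depth, one more than that of the corresponding $X_j$. If $S$ meets no $X_i$, this depth is $4$ in the spider and $3$ in the webbed spider. If $S$ meets some $X_i$, it is $3$ and $2$ respectively.

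In the first three cases the last erosion is $Y$. In the fourth, $M$, $Y_i$ and all the $X_l$ have depth at most $1$. A hit leg other than $L_i$ exists only if $k\ge3$, and it is then a clique meeting $S$. The last erosion is again $Y$. ∎

The main step, proved in Appendix A.1, is that nothing else escapes Definition 2.

**Proposition 3.** *If $C=C_B$ and $B^*\ne B$, then $B$ is the identity or a spider.*

**Theorem 1.** *Let $B$ be a structuring element, and let $B^*$ be revealed by $C_B$. Then $C_{B^*}=C_B$. Moreover, two distinct structuring elements have the same last erosion operator if and only if they are the identity and the full relation, or a spider and its webbed version.*

*Proof:* The non-clique component has diameter $4$ in a spider and $3$ in a webbed spider. So a webbed spider is not a spider, and neither is the full relation. By Proposition 3, each of these equals its own revealed structuring element.

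Since $B^*$ depends only on $C_B$, Propositions 2 and 3 now determine it. It is the full relation if $B$ is the identity, the webbed version if $B$ is a spider, and $B$ otherwise. In every case $C_{B^*}=C_B$.

It remains to see that a webbed spider comes from only one spider. In its non-clique component, $\bigcup_iY_i$ is the set of worlds at distance $3$ from some other world. Two of these lie in the same $Y_i$ exactly when their distance is at most $2$. Finally, $X_i=\delta(Y_i)\setminus Y_i$. ∎

The structuring elements used for abduction in [4] are invariant under translation, so all their neighborhoods have the same size. In this case the situation is simpler.

**Corollary 1.** *Suppose that all the $B_x$ have the same size, and that $B$ is neither the identity nor the full relation. Then $C_B$ determines $B$ among all structuring elements. If no component of $B$ is a clique, then*
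$$\varepsilon(A)=\bigcup\{C_B(A')\mid A'\subseteq A,\ C_B(A')\ne A'\}.$$

*Proof:* Spiders, webbed or not, have neighborhoods of different sizes, which gives the first claim. If $x$ were hidden and $y\in Y_x$, then $B_y=B_y^2=B_x$ would be a component, a contradiction. A dominant world would make its component a clique. So, under the last assumption, every world is exposed, and the identity follows from Proposition 1(4). ∎

For such an agent, the explanations determine the dilation. They therefore determine the revision and merging operators built from it in [4].

## 4. Rationality postulates

### 4.1. Using a structuring element

Let $\varepsilon^*$ be the erosion by $B^*$. Definition 2 is first-order, so the following are postulates in the sense of Definition 1.

- **E-Stop:** if $\varepsilon^*(A)$ is $\emptyset$ or $A$, then $C(A)=A$.
- **E-Step:** if $\varepsilon^*(A)\ne\emptyset$, then $C(A)=C(\varepsilon^*(A))$.

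**Theorem 2.** *Let $\Sigma=\top$. A map $C$ equals $C_B$ for some structuring element $B$ if and only if it satisfies E-Stop and E-Step. Hence LLE, RS, ROR, E-Stop and E-Step characterize the relations $\rhd_2^{\ell ne}$ for $\Sigma=\top$.*

*Proof:* If $C=C_B$, then $C=C_{B^*}$ by Theorem 1, and both postulates hold. Conversely, they give $C(A)=C_{B^*}(A)$ by induction on $|A|$. ∎

For a general $\Sigma$, only subsets of $\Sigma$ are observed, and much less of $B$ may be visible. Finite axiomatizability nevertheless persists. The proof, in Appendix A.2, constructs the required postulate.

**Theorem 3.** *There is a single postulate which, for every $N$ and every $\Sigma$, holds of a map $C$ on the subsets of $\Sigma$ exactly when $C$ is the restriction of some $C_B$.*

### 4.2. Using a metric

For each $k\ge1$, consider the following postulate.

- **E-Loop$_k$:** there is no sequence $(A_i,x_i,y_i,z_i)_{1\le i\le k}$, with $A_i\subseteq\Sigma$, $x_i\in C(A_i)$, $y_i\notin A_i$ and $z_i\in A_i$, having the following property. For every $i$ and every $y\notin A_i$, the pair $\{z_i,y\}$ equals some $\{x_j,y_j\}$, where $j<i$ if $z_i\in C(A_i)$.

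**Theorem 4.** *Let $C$ be defined on the subsets of $\Sigma$. Suppose that $C(A)\subseteq A$, that $C(A)\ne\emptyset$ for $A\ne\emptyset$, and that $C(\Omega)=\Omega$ if $\Sigma=\top$. Then $C$ is the restriction of $C_d$ for some metric $d$ if and only if it satisfies every E-Loop$_k$.*

The elimination procedure in the proof is the standard one for AND/OR precedence constraints [6, 10].

*Proof:* Suppose that $C_d$ admits a forbidden sequence. Let $i$ be the first index minimizing $d(x_i,y_i)$, and let $y\notin A_i$ be closest to $z_i$. For the corresponding $j$,
$$d(x_j,y_j)=h_{A_i}(z_i)\le h_{A_i}(x_i)\le d(x_i,y_i).$$
Equality must hold. So $z_i\in C(A_i)$ and $j<i$, contradicting the choice of $i$.

Conversely, consider any $(A,x,y,z)$ with $A\subseteq\Sigma$, $x\in C(A)$, $y\notin A$ and $z\in A$. It gives a *comparison* $(p,Q)$, where $p=\{x,y\}$ and $Q=\{\{z,y'\}\mid y'\notin A\}$. Call the comparison *strict* if $z\notin C(A)$.

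Let $P_1$ be the set of all pairs of distinct worlds. Given $P_t\ne\emptyset$, mark pairs one at a time, for as long as possible. A pair $p\in P_t$ may be marked if some comparison $(p,Q)$ with $Q\subseteq P_t$ is strict or has $Q$ entirely marked. Let $P_{t+1}$ be the set of marked pairs. By E-Loop, $P_{t+1}\ne P_t$. Give rank $t$ to the pairs of $P_t\setminus P_{t+1}$.

In every comparison, the rank of $p$ is at least the least rank in $Q$, and larger if the comparison is strict. Otherwise $p$ would have been marked at the stage of its rank.

Set $d(x,y)=2-1/\operatorname{rank}\{x,y\}$ for $x\ne y$. These values lie in $[1,2)$, so $d$ is a metric. For $A\ne\Omega$, $x\in C(A)$ and $z\in A$, we get $h_A(x)\ge h_A(z)$, strictly if $z\notin C(A)$. Hence $C(A)=C_d(A)$. ∎

One might hope to shorten this scheme by defining the metric from $C$, as in Theorem 2. The next result, proved in Appendix A.3, excludes this.

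**Theorem 5.** *Over finite propositional languages, no finite set of first-order postulates characterizes the operators $C_d$, where $d$ ranges over metrics, even for $\Sigma=\top$. The same holds for the revision operators $\circ_d$.*

Table 1 gathers the results of this section.

| Operators | Characterization | Finite first-order characterization |
|---|---|---|
| Last erosion, structuring element | Theorems 2 and 3 | yes |
| Last erosion, metric | Theorem 4 | no |
| Revision, metric | loop conditions [8] | no |

*Table 1: Axiomatizability over finite propositional languages.*

## 5. Final remarks and perspectives

A last erosion discards all the intermediate erosions, yet the operator as a whole retains the structuring element, up to the ambiguities of Theorem 1. The betweenness property also acquires a logical meaning. With it, the geometry is generated by one relation between worlds, which postulates can define. Without it, finitely many postulates no longer suffice, for abduction or for revision.

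Two directions remain open. Definition 2 quantifies over all formulas, and we do not know whether a number of explanations polynomial in $|\Omega|$ always suffices to find $B^*$. Our proofs also use symmetry throughout, so non-symmetric structuring elements and distances call for a separate study.

## Appendix A. Proofs

### A.1. Proof of Proposition 3

Call a hidden world $x$ *pendant* if $B_x$ is not deep. For such a world, put
$$X_x=\{p\mid B_p=B_x\},\qquad L_x=X_x\cup Y_x,\qquad M_x=B_x\setminus L_x.$$
The sets $X_x$ and $Y_x$ are disjoint, since their worlds are hidden and exposed respectively.

**Claim.** *If $x$ is pendant, then $\varepsilon(B_x)=L_x$, $M_x\ne\emptyset$, and $X_x\subseteq B_y\subseteq L_x$ for $y\in Y_x$.*

Clearly $L_x\subseteq\varepsilon(B_x)$. Let $B_p\subseteq B_x$, so that $p$ is not dominant. If $p$ is exposed, Proposition 1(5) gives $p\in Y_x$. If $p$ is hidden, the same applies to any $z\in Y_p$, whence $B_p=B_z^2=B_x$. This proves the equality. We have $M_x\ne\emptyset$ because $B_x$ is not a component. Finally, for $y\in Y_x$, the inclusion $B_y^2\subseteq B_x$ gives $B_y\subseteq L_x$, and $y\in B_x$ gives $X_x\subseteq B_y$. This proves the Claim.

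Suppose now that $B^*\ne B$. By Proposition 1(6), there are non-adjacent worlds $x,x'$, neither separated from the other.

Assume first that they lie in different components. If $x'$ were not isolated, $A=\Omega\setminus\{x'\}$ would satisfy (S1). So $x'$ is isolated, and likewise $x$. If some world $u$ were not isolated, $A=\{x,u\}$ would satisfy (S1). Hence $B$ is the identity.

Assume from now on that they lie in the same component $K$. Neither is dominant, and by (S1) neither is exposed. So both are hidden. Every world of $Y_x$ has a base containing $x$, and the failure of (S2) gives
$$\text{if }x'\notin A\text{ and }C(A)\cap Y_x\ne\emptyset,\text{ then }A\text{ is not deep.}\tag{H}$$
This statement, and each step below, also holds with $x$ and $x'$ exchanged. Taking $A=B_x$ shows that $x$ is pendant, and so is $x'$. Put $M=B_x\cap B_{x'}$. By the Claim, $M\subseteq M_x\cap M_{x'}$.

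**Step 1.** *No exposed $z\notin B_{x'}$ has $d_B(z,x)\ge4$.*

Otherwise $B_x$ and $B_z$ are disjoint and joined by no edge. Depths in $A=B_x\cup B_z$ are then computed separately in the two parts. So $C(A)=Y_x$, which omits $z$. By Proposition 1(5), $A$ is deep, contrary to (H).

In particular, the components other than $K$ contain no exposed world. By Proposition 1(3), they are cliques.

**Step 2.** *If $z\notin B_{x'}$ is exposed, then $A=B_x\cup B_z$ is not deep and contains $B_z^2$.*

Since $A\subseteq K\setminus\{x'\}$, $h(A)$ is finite. Worlds of $Y_x$ have depth $h_A(x)+1\ge3$. Suppose that $h(A)$ is larger, and take $w\in C(A)$. Then $w$ is exposed and $h_A(w)\ge h_A(x)+2\ge4$. Thus $w\notin B_x$ and $d_B(w,x')\ge4$, contradicting Step 1 with $x$ and $x'$ exchanged.

Hence $Y_x\subseteq C(A)$, and $A$ is not deep by (H). Proposition 1(5) gives $z\in C(A)$, so $h_A(z)\ge3$.

**Step 3.** *Let $L$ be a component of the graph induced on $Z=K\setminus(B_x\cup B_{x'})$. Then $L$ contains an exposed world, and $\delta(L)\subseteq L\cup M$. Its exposed worlds have neighborhood $L$, and its other worlds have neighborhood $\delta(L)$.*

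For exposed $z\in Z$, the two versions of Step 2 give $B_z^2\subseteq B_z\cup M$. So $B_z^2$ omits $x$ and $x'$, and $B_z\subseteq Z$. Therefore $B_z$ is a component of the graph induced on $Z$.

Any other $s\in Z$ is hidden. Take $z\in Y_s$. Since $B_z\subseteq B_s$ omits $x$ and $x'$, we have $z\in Z$. Then $s\in B_z$ and $B_s=B_z^2=\delta(B_z)$, as required.

**Step 4.** *$M_x=M_{x'}=M$.*

Suppose that $m\in M_x\setminus M$. By the Claim, $m$ has a neighbor $s\notin B_x$. Step 3 excludes $s\in Z$, so $s\in B_{x'}$.

As $m\notin B_{x'}$, it is not dominant. Choose an exposed $z$ with $B_z\subseteq B_m\subseteq B_z^2$. Then $z\notin B_{x'}$, and Step 2 gives $s\in B_z^2\subseteq B_x\cup B_z$. So $s\in B_z$, and $x'\in B_z^2\subseteq B_x\cup B_z$, which is impossible.

**Step 5.** *If $L$ is as in Step 3, then $\delta(L)=L\cup M$, and $Y_x$ and $Y_{x'}$ are cliques.*

Let $z\in L$ be exposed. By Step 2, $B_x\cup L$ is not deep.

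Suppose that $m\in M\setminus\delta(L)$. In $(B_x\cup L)\setminus\{m\}$, the world $z$ has depth at least $3$, while the exposed worlds of $Y_x$ have depth $2$. This makes $B_x\cup L$ deep, a contradiction.

If $y_1,y_2\in Y_x$ were not adjacent, removing $y_2$ instead of $m$ would give the same contradiction, with $y_1$ of depth $2$.

To conclude, $K$ is the disjoint union of the non-empty set $M$, of $L_x$ and $L_{x'}$, and of the components $L$ of $Z$. Split each $L$ into its hidden and its exposed worlds. Both parts are non-empty, by Step 3 and because $\delta(L)\ne L$. The Claim and Steps 1–5 give all the conditions of Definition 3. ∎

### A.2. Proof of Theorem 3

Fix $B$ and $\Sigma$, and let $I=\varepsilon(\Sigma)$. We show that $B_p$, for $p\in I$, is defined by one fixed first-order formula. The formula uses a fixed number of set parameters, and applies $C$ only to subsets of $\Sigma$. For each case below, the set of worlds falling under that case is a parameter.

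*Exposed worlds.* Here $B_p$ is the least $A\subseteq\Sigma$ with $p\in C(A)\ne A$.

*Dominant worlds.* Take as a parameter the union $U$ of the components contained in $\Sigma$. If $U$ is one component, then $B_p=U$. Otherwise $B_p=U\setminus C(U\setminus\{p\})$.

*Hidden worlds that are not pendant.* For any hidden $p\in I$, let $D_p$ be the intersection of all deep $A\subseteq\Sigma$ such that $C(A)$ contains an exposed $y\in I$ with $p\in B_y$. This set is definable by the first case, and contains $B_p$ by Proposition 1(5). If $B_p$ is deep, the choice $A=B_p$ gives $B_p=D_p$.

*Pendant worlds.* Take as a parameter the union $Y$ of the sets $Y_p$, for pendant $p\in I$. By the Claim, $Y_p$ consists of the worlds of $Y$ adjacent to $p$, and $L_p=\bigcup_{y\in Y_p}B_y$. So $L_p$ is definable. Two such sets are equal or disjoint, since a common world, hidden or exposed, determines $B_p$.

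Call two worlds *twins* if they have the same neighborhood. Each $M_p$ and each $L_p$ is a union of twin classes. Choose a pendant $x\in I$ for which $M_x$ contains the most classes, and take $X_x$, $L_x$, $M_x$ as parameters. For $p\in X_x$ we have $B_p=L_x\cup M_x$.

Let $p\in I\setminus X_x$ be pendant. Then $B_p\cap L_x$ is $X_x$ if $p\in M_x$, and is empty otherwise. For the rest of $B_p$, there are two cases.

- Suppose that $M_x\not\subseteq B_p$, and let $A=B_p\cup L_x$. Worlds of $X_x$ have depth $1$ in $A$, and worlds of $Y_x$ have depth $2$. Those of $Y_p$ have the maximal depth $h_A(p)+1\ge3$. So $A$ is deep and $D_p\subseteq A$. Hence $B_p\setminus L_x=D_p\setminus L_x$.
- Suppose that $M_x\subseteq B_p$. Then $M_x\setminus L_p\subseteq M_p\setminus L_x$. The sets $M_x\cap L_p$ and $M_p\cap L_x$ are both empty or both a single twin class. The choice of $x$ forces equality in the inclusion. Hence $B_p\setminus L_x=L_p\cup M_x$.

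For any values of the parameters, including $I$, these rules define a relation from $I$ to $\Omega$. Make it reflexive and symmetric, and add all edges within $\Omega\setminus I$. Call the result $B'$. The required postulate says that, for some values of the parameters, E-Stop and E-Step hold on the subsets of $\Sigma$, with $B'$ in place of $B^*$.

If it holds, induction on $|A|$ shows that $C$ is the restriction of $C_{B'}$. Conversely, let $C$ be the restriction of $C_B$, and use the intended parameters. Then $B'$ is $B$ with all edges added within $\Omega\setminus I$. For $A\subseteq\Sigma$, these edges join worlds of depth at most $1$, so they change no depth. Thus $C_{B'}(A)=C(A)$, and the postulate holds. ∎

### A.3. Proof of Theorem 5

Write $\equiv_\rho$ for agreement on all monadic second-order (MSO) sentences of quantifier rank at most $\rho$. We use three standard facts [9, Chapter 7]:

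- over a finite relational vocabulary, $\equiv_\rho$ has finitely many classes;
- $\equiv_\rho$ is preserved by disjoint unions;
- any two sets without structure, each of size at least $2^\rho$, are $\equiv_\rho$-equivalent.

The plan is to build a metric from two linear orders of the same length. Its operators will be definable without comparing the two orders, although their representation by a metric depends on the lengths.

**(i) The structures.** For $m,n\ge1$ and $t\ge0$, the structure $\mathcal S(m,n,t)$ has the following worlds:

- the *ordinary rows* $a_i^\sigma$ ($0\le i\le m$, $\sigma\in\{0,1\}$) and $u$, and two *top rows*;
- the *ordinary columns* $b_j^\tau$ ($0\le j\le n$, $\tau\in\{0,1\}$) and $v$, and two *top columns*;
- a *blocker* $\hat p$ for each row or column $p$;
- $t$ padding worlds.

Unary predicates distinguish the kinds of rows and columns, including the superscripts. Binary relations give the order of the row indices, the order of the column indices, and the map $p\mapsto\hat p$. Thus $\mathcal S(m,n,t)$ is the disjoint union of a row structure, a column structure $\mathcal Q_n$, and a set of size $t$.

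**(ii) The metric.** Let $n=m$ and $H=2m+2$. Define symmetric weights on pairs of distinct worlds by
$$w(a_i^\sigma,b_j^\tau)=i+j+\sigma\tau,\qquad w(a_m^0,v)=w(u,v)=w(u,b_m^0)=m.$$
A row and a column have weight $H$ if at least one of them is top. Also, $w(p',\hat p)=H$ if $p,p'$ are distinct rows or distinct columns. All remaining weights are $-1$.

On distinct worlds put $d=w+2m+4$. Its values lie in $[2m+3,4m+6]$, so $d$ is a metric.

**(iii) Definability.** *There is an MSO formula $\theta(S,p,p')$, independent of $m$ and $t$, which expresses $d(p,S)\le d(p',S)$ in $\mathcal S(m,m,t)$, for $S\ne\emptyset$.*

For $p\notin S$, write $w(p,S)=\min_{s\in S}w(p,s)$. The conditions $p\in S$, $w(p,S)=-1$ and $w(p,S)=H$ are definable. It remains to compare $p,p'\notin S$ when both values lie in $[0,H)$.

Each of $p,p'$ is then an ordinary row or column. If $p$ is a row, $S$ contains an ordinary column and no row, so $p'$ is a row too. By symmetry, we treat only this case. Let $S_0$ be the set of ordinary columns in $S$. Both minima are attained in $S_0$.

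- If $v\in S_0$, then $p,p'\in\{u,a_m^0\}$, and both values are $m$.
- If $v\notin S_0$ and one of $p,p'$ is $u$, then $S_0=\{b_m^0\}$. We may replace $u$ by $a_0^0$, which has the same weight to $S_0$, and pass to the next case.
- Otherwise, let $j$ be the least index in $S_0$. Put $\tau=0$ if $b_j^0\in S_0$, and $\tau=1$ if not. Then $w(a_i^\sigma,S_0)=i+j+\sigma\tau$. The comparison becomes $i+\sigma\tau\le i'+\sigma'\tau$, which is definable from the order of the row indices.

This proves (iii).

On every $\mathcal S(m,n,t)$, including those with $m\ne n$, define
$$C_\theta(A)=\{p\in A\mid\forall p'\in A\ \ \theta(\Omega\setminus A,p',p)\},$$
$$A\circ_\theta A'=\{p\in A'\mid\forall p'\in A'\ \ \theta(A,p,p')\},$$
with the conventions $C_\theta(\Omega)=\Omega$ and $\emptyset\circ_\theta A'=A'$. For $m=n$ these are $C_d$ and $\circ_d$. Every postulate about them translates into an MSO sentence independent of $m,n,t$.

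**(iv) A chain of comparisons.** Write $pq$ for the distance between $p$ and $q$. Consider the following conditions, for $0\le i<m$ and $0<j\le n$:
$$a_i^0b_j^0=a_i^1b_j^0=a_i^1b_{j-1}^1=a_{i+1}^0b_{j-1}^1=a_{i+1}^0b_{j-1}^0,\tag{3}$$
$$a_m^0b_0^0=a_m^0v=uv=ub_n^0=a_0^0b_n^0,\tag{4}$$
$$a_m^0b_j^0>a_m^0b_0^0.\tag{5}$$
For $n=m$, the metric $d$ satisfies them, and all the weights involved lie in $[0,H)$. For $n>m$, no metric does. Indeed, $m$ applications of (3), followed by (5) and (4), would give
$$a_0^0b_n^0=a_m^0b_{n-m}^0>a_m^0b_0^0=a_0^0b_n^0.$$

**(v) Testing the comparisons.** Each elementary comparison in (3)–(5) has the form $pq=p'q$ or $pq>p'q$. For revision, it is tested by requiring that $\{q\}\circ\{p,p'\}$ be $\{p,p'\}$ or $\{p'\}$ respectively.

For last erosion, put $F(S)=C(\Omega\setminus S)$. We impose the following tests, together with those obtained by exchanging rows and columns.

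- **(T1)** For each row $o$, $F(\{\hat o\})$ is the set of rows other than $o$.
- **(T2)** For each row $o$ and ordinary column $q$, $F(\{q,\hat o\})$ is the set of top rows other than $o$.
- **(T3)** For each elementary comparison in which $q$ is a column, let $S$ consist of $q$ and the blockers of all rows other than $p,p'$. Then $F(S)=\{p,p'\}$ for an equality, and $F(S)=\{p\}$ for a strict inequality.

By (ii), $C_d$ passes these tests. In (T3), the worlds $p,p'$ have values $w(p,q)$ and $w(p',q)$, and every other world outside $S$ has value $-1$.

Conversely, suppose that $C_{d'}$ passes them, for some metric $d'$. By (T1), $d'(p,\hat o)$ takes a single value $\lambda_o$ on the rows $p\ne o$. By (T2), an ordinary row $p\ne o$ is less deep than a top row whose depth is at most $\lambda_o$. So $d'(p,q)<\lambda_o$ for every ordinary column $q$. In (T3), the depths of $p$ and $p'$ are therefore $d'(p,q)$ and $d'(p',q)$. Hence $d'$ satisfies (3)–(5).

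For either kind of operator, the tests involve only the successor relation and the endpoints of each order separately. They thus form one MSO sentence $\kappa$, independent of $m,n,t$.

**(vi) Conclusion.** Suppose that finitely many postulates characterize one of the two classes. Let $\pi$ be the translation of their conjunction, and let $\rho$ be the quantifier rank of $\pi\wedge\kappa$.

Choose $1\le m<n$ with $\mathcal Q_m\equiv_\rho\mathcal Q_n$. Choose $t,t'\ge2^\rho$ so that the sizes of $\mathcal S(m,m,t)$ and $\mathcal S(m,n,t')$ are powers of two. Both are then sets of worlds of propositional languages, and the two structures are $\equiv_\rho$-equivalent.

The first satisfies $\pi\wedge\kappa$, because its operator comes from $d$. Hence so does the second. By $\pi$, its operator comes from a metric. By $\kappa$, that metric satisfies (3)–(5) with $n>m$, contradicting (iv). ∎

## References

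[1] M. Aiguier, J. Atif, I. Bloch, R. Pino Pérez, Explanatory relations in arbitrary logics based on satisfaction systems, cutting and retraction, International Journal of Approximate Reasoning 102 (2018) 1–20.

[2] M. Aiguier, I. Bloch, R. Pino Pérez, Abstract mathematical morphology based on structuring element: application to morpho-logic, arXiv:2005.01715, 2020.

[3] J. Ben-Naim, Lack of finite characterizations for the distance-based revision, in: KR 2006; arXiv:cs/0606082.

[4] I. Bloch, J. Lang, R. Pino Pérez, C. Uzcátegui, Morphologic for knowledge dynamics: revision, fusion, abduction, arXiv:1802.05142, 2018.

[5] I. Bloch, R. Pino Pérez, C. Uzcátegui, Explanatory relations based on mathematical morphology, in: ECSQARU 2001.

[6] M. Bodirsky, J. Kára, The complexity of temporal constraint satisfaction problems, Journal of the ACM 57 (2) (2010).

[7] A. Brandstädt, F. Dragan, V. Chepoi, V. Voloshin, Dually chordal graphs, SIAM Journal on Discrete Mathematics 11 (1998) 437–455.

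[8] D. Lehmann, M. Magidor, K. Schlechta, Distance semantics for belief revision, Journal of Symbolic Logic 66 (2001) 295–317.

[9] L. Libkin, Elements of Finite Model Theory, Springer, 2004.

[10] R. H. Möhring, M. Skutella, F. Stork, Scheduling with AND/OR precedence constraints, SIAM Journal on Computing 33 (2004) 393–415.

[11] R. Pino Pérez, C. Uzcátegui, Jumping to explanations versus jumping to conclusions, Artificial Intelligence 111 (1999) 131–169.

[12] K. Schlechta, Coherent Systems, Elsevier, 2004.

[13] G. Turán, J. Yaggie, Non-characterizability of belief revision: an application of finite model theory, arXiv:1403.6512, 2014.
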